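# The Fitting Loss Decides the Regret of Semi-Parametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits with $N$ arms whose expected rewards lie within $\epsilon$ of their best linear fit in $d\le N$ features. Ou et al. (2019) define this fit by the absolute loss. We prove that the regret rate they state is then optimal up to logarithmic factors, for worst-case features and priors, whenever it is below the horizon $T$. We next determine how far the rate can be improved by defining the fit with another convex loss. For the squared loss, the minimax regret is, up to logarithmic factors,

$$\min\left\{T,\ \sqrt{NT},\ \sqrt{dT}+\epsilon\sqrt d\,T,\ (Nd)^{1/5}T^{3/5}+\epsilon T\right\}.$$

The last term is new, and can be smaller than the other three by a factor $\sqrt d$. No convex loss gives a better rate. Among the losses $|t|^p$ with $1\le p<\infty$, only $p=2$ attains this rate in all regimes, and only $p=1$ never improves on the first three terms.

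## 1 Introduction

When a bandit problem has many arms, the agent relies on features to avoid trying them all. Features rarely explain rewards exactly. Ou et al. (2019) therefore write each expected reward as a linear function of the arm's features plus a bias of size at most $\epsilon$. For $d\le\sqrt N$ and $\alpha\in[0,1]$, they state the Bayesian regret bound

$$\tilde O\big(\sqrt N^{1-\alpha}d^\alpha\sqrt T\big)\quad\text{when}\quad \epsilon\le\epsilon_\alpha:=\sqrt{\tfrac{N}{dT}}\Big(\tfrac d{\sqrt N}\Big)^{\alpha}.\tag{1}$$

This rate equals $\epsilon_\alpha\sqrt d\,T$, so the bias is amplified by $\sqrt d$.

Later work on misspecified linear bandits appears to show that the amplification is necessary. That work, however, assumes only that *some* linear function is within $\epsilon$ of the rewards. Ou et al. measure the bias from one particular function, the least-absolute-deviation fit over all arms. This is a stronger assumption. The residuals of a best fit satisfy first-order optimality conditions, and an agent may be able to exploit them.

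We show that whether it can depends on the loss that defines the fit. With the absolute loss it cannot, and (1) is optimal up to logarithmic factors. With the squared loss, a simple algorithm has regret at most

$$100\,(Nd)^{1/5}T^{3/5}+2\epsilon T$$

for every set of bounded features, without knowing $\epsilon$. Our main lower bound shows that, for every convex loss, no algorithm improves on the smaller of this bound and the known ones by more than logarithmic factors. The proof adds *ballast arms* to a standard hard instance. Together they hold the fit at a prescribed position, although each is costly to pull and reveals very little.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithm. Section 5 states and proves the bounds, Section 6 evaluates them on two examples, and Section 7 concludes.

## 2 Related Work

Two groups of algorithms apply to our problem. Algorithms that ignore features, such as MOSS (Audibert and Bubeck 2009), have regret $O(\sqrt{NT})$. Algorithms for misspecified linear bandits use the features and pay for the bias (Ghosh, Chowdhury, and Gopalan 2017; Foster et al. 2020). The closest result is that of Lattimore, Szepesvári, and Weisz (2020). They obtain regret $\tilde O(\sqrt{dT}+\epsilon\sqrt d\,T)$ and show that it is nearly tight when $N$ is comparable to $T$.

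Their lower bound follows Du et al. (2020) and hides one arm of reward $\Delta$ among zero-reward arms with nearly orthogonal features. We start from the same construction, but it does not control the best fit. For instance, least squares leaves a bias $(1-h)\Delta$ on the hidden arm, where $h$ is its leverage, and the average leverage is at most $d/N$.

Some works study the fit itself. Maran and Szepesvári (2025; 2026) bound the amplification of least squares by a Lebesgue constant, and show that it is small for certain structured classes. Réda, Tirinzoni, and Degenne (2021) use the orthogonality of least-squares residuals in fixed-confidence identification. Active regression (Chen and Dereziński 2021; Musco et al. 2022) seeks a near-minimizer of the total loss from few labels, rather than a good arm. Cormode, Dickens, and Woodruff (2018) keep the rows of high leverage to control uniform error, an idea that our algorithm also uses. To our knowledge, neither the $T^{3/5}$ rate for this problem nor the dependence of its minimax regret on the fitting loss was known.

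## 3 Problem Formulation

Let $N\ge d\ge2$, $T\ge2$ and $\epsilon\in[0,1]$. Arm $i$ has a known feature $x_i\in\mathbb R^d$ with $\|x_i\|\le1$ and an unknown expected reward $r_i$. The features are the rows of a matrix $X$. At step $t$ the agent pulls an arm $i_t$ and observes $\tilde r_t$, which is $r_{i_t}$ plus independent, zero-mean, 1-sub-Gaussian noise. Our lower bounds use standard Gaussian noise.

A *loss* is a convex function $\rho:\mathbb R\to\mathbb R$ that is minimized at $0$. It need not be symmetric or smooth. An instance belongs to the class $\mathcal E_\rho(\epsilon)$ if some

$$\theta^*\in\arg\min_{\theta\in\mathbb R^d}\sum_{i=1}^N\rho(r_i-x_i^\top\theta)\tag{2}$$

satisfies $\|\theta^*\|\le1$ and $\max_i|r_i-x_i^\top\theta^*|\le\epsilon$. In particular, $|r_i|\le2$. The linear model of Ou et al. is the case $\rho(t)=|t|$. Different losses give different classes of instances.

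Let $i^*$ be an optimal arm, and call $r_{i^*}-r_i$ the gap of arm $i$. The minimax regret is

$$R_\rho=\inf_{\text{policy}}\ \sup_{(X,r)\in\mathcal E_\rho(\epsilon)}\mathbb E\sum_{t=1}^T(r_{i^*}-r_{i_t}),$$

where the policy may depend on $X,T,\epsilon$ and $\rho$. The minimax simple regret $\mathrm{SR}_\rho$ is defined in the same way from the gap of one arm recommended after $T$ pulls. For $\rho(t)=|t|^p$ we write $R_p$ and $\mathrm{SR}_p$.

We use the notation

$$W=\min\{T,\sqrt{NT}\},\qquad A=\epsilon\sqrt d\,T,\qquad P=(Nd)^{1/5}T^{3/5},$$

$$U=\min\{W,\sqrt{dT}+A\},\qquad V=\min\{U,P+\epsilon T\}.$$

Thus $U$ is the known rate and $V$ is the new one. Let $L=\min\{\log_2N,(\log_dN)^2\}\ge1$, which is bounded when $N$ is at most a fixed power of $d$. The letters $c,C$ denote positive universal constants, and $c_p,C_p$ depend only on $p$.

Finally, let $H=X(X^\top X)^+X^\top$ be the orthogonal projection onto the column space of $X$. The *leverage* of arm $j$ is $h_j=H_{jj}=\sum_iH_{ji}^2$. The leverages sum to at most $d$.

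## 4 Shortlist Sampling

Uniform sampling estimates the fit accurately at arms of low leverage, and few arms have high leverage. Algorithm 1 therefore keeps the arms of high leverage together with the arms that look best, and compares them without using features.

**Algorithm 1: Shortlist Sampling** (parameters $m\le T$ and $k\le N$)

1. Compute an estimate $\hat\theta$ of $\theta^*$ from at most $m$ pulls.
2. Let $S_1$ contain the $k$ arms of largest leverage.
3. Let $S_2$ contain the $k$ arms of largest $x_i^\top\hat\theta$.
4. Run MOSS on $S=S_1\cup S_2$ for the remaining steps.

Only the estimator depends on the loss.

### 4.1 Squared Loss Case

Pull $m$ independent, uniformly random arms, and use the standard unbiased estimator

$$\hat\theta=\frac Nm(X^\top X)^+\sum_{t=1}^m\tilde r_t\,x_{i_t}.\tag{3}$$

### 4.2 General Power Loss Case

Let $p>1$ and $K=\lfloor\sqrt m\rfloor$. Draw independent, uniformly random arms $I_1,\dots,I_K$ and pull each $K$ times. Let $Z_l$ be the average reward of the $l$-th batch, clipped to $[-2,2]$. Set

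$$\hat\theta\in\arg\min_{\|\theta\|\le1}\sum_{l=1}^K|Z_l-x_{I_l}^\top\theta|^p.\tag{4}$$

## 5 Regret Analysis

We first state the results. Each lower bound also holds for the Bayesian regret, under a known prior on finitely many instances that share one feature matrix.

**Theorem 1 (absolute loss).** $\ cU/\sqrt L\le R_1\le CU\log(NT)$.

Suppose that $d\le\sqrt N$, $\epsilon=\epsilon_\alpha$, and the rate in (1) is at most $T$. That rate is then $A$, and $A\le W$, so $U\ge A$. Hence (1) cannot be improved by more than logarithmic factors for any $\alpha$.

**Theorem 2 (the best loss).** *Every loss satisfies $R_\rho\ge cV/\sqrt L$. The squared loss satisfies*

$$R_2\le100P+2\epsilon T,$$

*by a policy that does not use $\epsilon$. Consequently $cV/\sqrt L\le R_2\le CV\log(NT)$.*

In particular, $R_2=\Theta(P)$ with no logarithmic gap when $N$ is polynomial in $d$ and $\epsilon T\le P\le\min\{W,A\}$.

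**Theorem 3 (other powers).** *Let $1<p<\infty$, $q=|p-2|$ and $\bar p=\max\{2,p\}$. Then*

$$\frac c{\sqrt L}\min\Big\{W,\ A,\ P^{\frac5{5+q}}A^{\frac q{5+q}}\Big\}\le R_p\le C_p\,(NdT^3)^{\frac{2\bar p}{8\bar p+1}}+2\epsilon T.$$

These two bounds do not match in general. Section 6 shows that they separate every $p\notin\{1,2\}$ from both extremes.

**Theorem 4 (finding a good arm).** *We have $\mathrm{SR}_2\le2\epsilon+C(Nd)^{1/4}/\sqrt T$. For every loss $\rho$,*

$$\mathrm{SR}_\rho\ge\frac c{\sqrt L}\min\Big\{1,\epsilon\sqrt d,\frac{(Nd)^{1/4}}{\sqrt T}\Big\},\qquad\text{while}\qquad \mathrm{SR}_1\ge\frac c{\sqrt L}\min\Big\{1,\epsilon\sqrt d,\sqrt{\frac NT}\Big\}.$$

Consider a target accuracy $\Delta$ between $3\epsilon$ and a small constant times $\min\{1,\epsilon\sqrt d\}/\sqrt L$. It takes $\tilde\Theta(\sqrt{Nd}/\Delta^2)$ pulls under the squared loss, and $\tilde\Omega(N/\Delta^2)$ pulls under the absolute loss.

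The proof has three steps. We first analyze Algorithm 1. We then construct instances whose best fit is prescribed. Finally, we show that these instances are hard to tell apart. We use the following known bounds.

**Proposition 1.** *Assume 1-sub-Gaussian noise.*

*(a) (Lattimore and Szepesvári 2020, Theorem 9.1.) On $K$ arms, the expected regret of MOSS is at most $39\sqrt{KT}$ plus the sum of the gaps.*

*(b) (Lattimore, Szepesvári, and Weisz 2020, Proposition 5.1.) If all gaps are at most 1 and some linear function is within $\epsilon$ of all expected rewards, then phased elimination has expected regret at most $C(\sqrt{dT\log(NT)}+\epsilon\sqrt d\,T\log T)$.*

Our gaps are at most 4. So MOSS has regret at most $43\sqrt{KT}$, a bound that is trivial for $K>T$, and (b) applies after dividing rewards by 4. It follows that $R_\rho\le CU\log(NT)$ for every loss.

### 5.1 Regret Bound of Shortlist Sampling

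Write $\xi=X(\hat\theta-\theta^*)$, and let $G=r_{i^*}-\max_{i\in S}r_i$ be the reward lost by shortlisting. Lemma 1 relates the two.

**Lemma 1.** $\ G\le2\epsilon+|\xi_{i^*}|\,\mathbf 1\{h_{i^*}\le d/k\}+\|\xi\|/\sqrt k$.

*Proof.* We may assume $i^*\notin S$. Then $k$ arms have leverage at least $h_{i^*}$, so $h_{i^*}\le d/k$. Some $j\in S_2$ has $|\xi_j|\le\|\xi\|/\sqrt k$. Since $x_j^\top\hat\theta\ge x_{i^*}^\top\hat\theta$,

$$r_{i^*}-r_j\le2\epsilon+(x_{i^*}-x_j)^\top\theta^*\le2\epsilon+|\xi_{i^*}|+|\xi_j|.\qquad\square$$

Lemmas 2 and 3 apply this bound to the two estimators.

**Lemma 2.** *For the squared loss and estimator (3), $\mathbb EG\le2\epsilon+2\sqrt{5Nd/(mk)}$.*

*Proof.* Here $X\theta^*=Hr$. The prediction $x_j^\top\hat\theta$ is the average of $m$ independent variables $NH_{ji_t}\tilde r_t$, each with mean $(Hr)_j$. Since $\mathbb E[\tilde r_t^2\mid i_t]\le5$,

$$\mathbb E\xi_j^2\le\frac{5N}m\sum_iH_{ji}^2=\frac{5Nh_j}m,\qquad \mathbb E\|\xi\|^2\le\frac{5Nd}m.$$

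Apply Lemma 1 and Jensen's inequality. $\square$

**Lemma 3.** *For the loss $|t|^p$ with $p>1$ and estimator (4), $\mathbb EG\le2\epsilon+C_p\sqrt{Nd/k}\;m^{-1/(4\bar p)}$.*

*Proof.* Let $F(\theta)=\frac1N\sum_i|r_i-x_i^\top\theta|^p$ and $\tilde F(\theta)=\mathbb E|Z_1-x_{I_1}^\top\theta|^p$. For $\|\theta\|\le1$ all residuals lie in $[-3,3]$, where the loss is Lipschitz with constant $\lambda=p3^{p-1}$. Since $\mathbb E|Z_1-r_{I_1}|\le K^{-1/2}$, we have $|F-\tilde F|\le\lambda/\sqrt K$ on the unit ball.

For a $\lambda$-Lipschitz loss, with features and parameters in the unit ball, empirical risk minimization on $K$ independent samples has expected excess risk at most $2\lambda/\sqrt K$ (Shalev-Shwartz and Ben-David 2014, Theorem 26.3 and Lemmas 26.9–26.10). Applying this to $\tilde F$ gives

$$\mathbb EF(\hat\theta)-F(\theta^*)\le4\lambda/\sqrt K.$$

For $u,v\in[-3,3]$ with $u\ne v$, Taylor's formula gives

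$$\rho(v)-\rho(u)-\rho'(u)(v-u)=p(p-1)(v-u)^2\int_0^1(1-s)|u+s(v-u)|^{p-2}ds\ge c_p|v-u|^{\bar p}.$$

For $p\le2$, the inequality holds because $|u+s(v-u)|\le3$. For $p>2$, it holds because $|u+s(v-u)|\ge|v-u|/8$ on a subset of $[0,\frac12]$ of measure at least $\frac14$.

Since $\nabla F(\theta^*)=0$, averaging over arms yields

$$F(\hat\theta)-F(\theta^*)\ge\frac{c_p}N\sum_i|\xi_i|^{\bar p}\ge c_p\big(\|\xi\|/\sqrt N\big)^{\bar p}.$$

Hence $\mathbb E\|\xi\|\le C_p\sqrt N\,m^{-1/(4\bar p)}$. Finally, $\xi=H\xi$ implies $|\xi_j|\le\sqrt{h_j}\|\xi\|$, and Lemma 1 applies. $\square$

*Proof of the upper bounds in Theorems 2–4.* Let $B\ge\sqrt T$. If $B>T$, every policy has regret at most $4B$. Otherwise take $m=\lceil B\rceil$ and $k=\min\{N,\lceil B^2/T\rceil\}$. The regret of Algorithm 1 is at most

$$4m+43\sqrt{2kT}+T\,\mathbb EG\le94B+T\,\mathbb EG.$$

If $k=N$ then $G=0$, so assume $k\ge B^2/T$.

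For Theorem 2, take $B=P$. Since $P^5=NdT^3$, Lemma 2 gives $T\,\mathbb EG\le2\epsilon T+2\sqrt5P$.

For Theorem 3, define $B\ge P$ by $B^{4+1/(2\bar p)}=NdT^3$. Lemma 3 gives

$$T\,\mathbb EG\le2\epsilon T+C_p\sqrt{NdT^3}\,B^{-1-1/(4\bar p)}=2\epsilon T+C_pB.$$

For Theorem 4, take instead $m=\lceil T/2\rceil$ and $k=\lceil\sqrt{Nd}\rceil$, and recommend the arm pulled at a uniformly random step of MOSS. The simple regret is at most $\mathbb EG+C\sqrt{k/T}$, and Lemma 2 gives the claim. $\square$

### 5.2 Instances with a Prescribed Fit

Lemma 4 records two standard constructions of nearly orthogonal vectors.

**Lemma 4.** *For a universal $C_0\ge2$, there are unit vectors $u_1,\dots,u_N\in\mathbb R^{d-1}$ with $|u_i^\top u_j|\le\mu:=C_0\sqrt{L/d}$ for all $i\ne j$.*

*Proof.* For $d\le4$ we have $\mu\ge1$, so let $d\ge5$. By Hoeffding's inequality and a union bound, normalized random sign vectors have all $|u_i^\top u_j|\le2\sqrt{\ln N/(d-1)}$ with positive probability.

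Alternatively, following DeVore (2007), take a prime $\ell\in[\frac12\sqrt{d-1},\sqrt{d-1}]$. There are more than $N$ polynomials over $\mathbb F_\ell$ of degree at most $\lfloor\log_\ell N\rfloor$. The normalized indicators of their graphs lie in $\mathbb R^{\ell^2}$ and have inner products at most $(\log_\ell N)/\ell\le C(\log_dN)/\sqrt d$. Use the better of the two constructions. $\square$

Fix integers $n,M\ge4$ and a number $\Delta$ such that

$$2n(M+1)\le N,\qquad0<\Delta\le\tfrac18,\qquad\tau:=\mu\Delta\le\epsilon_0/4,\qquad\text{where }\epsilon_0:=\epsilon/16.\tag{5}$$

Let $\nu$ be the second derivative of $\rho$ as a measure, so that $\nu[u,v]=\rho'_+(v)-\rho'_-(u)$. A *counterweight* is a tuple $(a,b,\sigma,\delta)$ with $\sigma\ge0$, $0<\delta\le\frac12$, and

$$|a|+\tau\le\epsilon_0,\qquad|b|+\sigma\le\epsilon_0,\qquad\nu[a-\tau,a+\tau]\le M\delta\,\nu[b-\sigma,b+\sigma].\tag{6}$$

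Its *leak* is $\eta=\delta\tau+\sigma$. Condition (6) will let the ballast arms cancel the pull of the other arms on the fit, and the leak will bound what one ballast arm reveals. Lemma 5 is the only step that distinguishes between losses.

**Lemma 5.**

*(i) The absolute loss has counterweights of arbitrarily small leak.*

*(ii) Every loss has a counterweight with $\eta^2\le9\tau^2/M$.*

*(iii) The loss $|t|^p$ with $p>1$ has a counterweight with $\eta^2=4\tau^2/(\kappa M)$, where $\kappa=(\epsilon_0/(4\tau))^{|p-2|}$.*

*Proof.* (i) The measure $\nu$ is concentrated at $0$. Take $a=2\tau$, $b=\sigma=0$ and any small $\delta>0$.

(ii) Let $K=\lfloor\sqrt M\rfloor$, $a=0$, $\sigma=\tau/K$ and $\delta=K/M\le\frac12$. Cover $[-\tau,\tau]$ by $K$ closed subintervals of length $2\sigma$. One of them has measure at least $\nu[-\tau,\tau]/K$. Let $b$ be its midpoint. Then (6) holds, and $\eta=\tau K/M+\tau/K\le3\tau/\sqrt M$.

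(iii) The measure $\nu$ has density $p(p-1)|t|^{p-2}$. Take $(a,b)=(0,\epsilon_0/2)$ if $p\ge2$, and $(a,b)=(\epsilon_0/2,0)$ otherwise. Let $\delta=(\kappa M)^{-1/2}\le\frac12$ and $\sigma=\delta\tau$. One of the two intervals in (6) lies in $[-\tau,\tau]$ and the other in $[\epsilon_0/4,3\epsilon_0/4]$. In both cases, the smallest density on the interval around $b$ is at least $\kappa$ times the largest density on the interval around $a$. Since $M\delta\sigma\kappa=\tau$, condition (6) holds. The leak is $2\delta\tau$. $\square$

Fix a counterweight, and put $\phi_w(t)=\rho(w+t)+\rho(w-t)$. This function is even and convex, and its right derivative at $t\ge0$ is $\nu[w-t,w+t]$. So the subgradients of $\phi_a$ on $[-\tau,\tau]$ have absolute value at most $\nu[a-\tau,a+\tau]$. The subgradients of $\phi_b$ on $[-\sigma,\sigma]$ take every value of absolute value at most $\nu[b-\sigma,b+\sigma]$. By (6), each $t\in[-\tau,\tau]$ therefore has an $s(t)\in[-\sigma,\sigma]$ with

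$$\partial\phi_a(t)\cap M\delta\,\partial\phi_b(s(t))\ne\emptyset.\tag{7}$$

We may take $s(0)=0$.

We now define instances $j=0,1,\dots,n$, each with groups of arms $g=1,\dots,n$. Set $u_0=0$ and

$$v_g=\tfrac1{\sqrt2}(1,u_g),\qquad\theta_j=\sqrt2\,(\tfrac12,\Delta u_j),$$

$$y_{gj}=\tfrac12+\Delta\mathbf 1\{g=j\},\qquad t_{gj}=\Delta\,u_g^\top u_j\,\mathbf 1\{g\ne j\},\qquad s_{gj}=s(t_{gj}).$$

Then $v_g^\top\theta_j=y_{gj}+t_{gj}$ and $|t_{gj}|\le\tau$. For each of the two signs, group $g$ contains the following arms.

| Arms | Feature | Expected reward in instance $j$ | Residual from $\theta_j$ |
|---|---|---|---|
| one main arm | $\pm v_g$ | $a\pm y_{gj}$ | $a\mp t_{gj}$ |
| $M$ ballast arms | $\pm\delta v_g$ | $b\pm(\delta v_g^\top\theta_j+s_{gj})$ | $b\pm s_{gj}$ |

All remaining arms have zero feature and zero expected reward. The features do not depend on $j$. Lemma 6 collects the properties of these instances.

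**Lemma 6.**

*(a) Every instance belongs to $\mathcal E_\rho(\epsilon)$.*

*(b) Every ballast arm has gap at least $\frac18$. In instance $j\ge1$, every arm outside group $j$ has gap at least $\Delta$.*

*(c) The expected rewards of instances $0$ and $j$ differ by at most $\Delta$ in group $j$, by at most $\eta$ on the other ballast arms, and not at all elsewhere.*

*Proof.* (a) The features and $\theta_j$ have norm at most 1, and the residuals are at most $\epsilon_0$ in absolute value by (6). The loss of group $g$ depends on $\theta$ only through $z=v_g^\top(\theta-\theta_j)$, and equals

$$\phi_a(t_{gj}+z)+M\phi_b(s_{gj}-\delta z).\tag{8}$$

By (7), this convex function has $0$ as a subgradient at $z=0$. Thus $\theta_j$ minimizes the loss of every group, and hence satisfies (2).

(b) Let $\Delta_j=\Delta\mathbf 1\{j\ge1\}$. The best expected reward is at least $a+\frac12+\Delta_j\ge\frac7{16}+\Delta_j$. Every arm other than a positive main arm has expected reward at most $\frac12(\frac12+\Delta_j)+\frac1{16}$, so its gap is at least $\frac18\ge\Delta$. For $j\ge1$, the positive main arms outside group $j$ have gap $\Delta$.

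(c) This follows from the table, since $t_{g0}=s_{g0}=t_{jj}=s_{jj}=0$. $\square$

For power losses, these instances do not rely on ties in (2). For $p>1$, the function (8) is strictly convex. For the counterweight in Lemma 5(i), it equals $2\max\{|t_{gj}+z|,2\tau\}+2M\delta|z|$. In both cases the fitted values are unique.

### 5.3 Bayesian Regret Lower Bound

We use the usual averaging argument (Auer et al. 2002). Fix a policy and instances $0,1,\dots,K$ with common features, and write $\mathbb P_j,\mathbb E_j$ for probability and expectation in instance $j$. Let $\hat\imath$ be the recommended arm. For cumulative regret, let $\hat\imath$ be the arm pulled at a uniformly random step, so that the regret is $T$ times its expected gap.

For disjoint sets of arms $J_1,\dots,J_K$, the inequalities of Pinsker and Jensen give

$$\frac1K\sum_{j=1}^K\mathbb P_j(\hat\imath\in J_j)\le\frac1K+\Big(\frac1{2K}\sum_{j=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\Big)^{1/2}.\tag{9}$$

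If $r^{j}$ is the reward vector of instance $j$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\frac12\mathbb E_0\sum_t(r^0_{i_t}-r^j_{i_t})^2$.

Lemma 7 supplies the two terms that need no ballast.

**Lemma 7.** *For every loss, both $R_\rho$ and $T\cdot\mathrm{SR}_\rho$ are at least $\frac18\min\{T,\sqrt{dT}\}$ and at least $\frac18\min\{\epsilon T,\sqrt{NT}\}$.*

*Proof.* Suppose all arms have equal expected rewards in instance $0$, and instance $j\le K$ raises arm $j$ by $\gamma$. By (9), the expected gap of $\hat\imath$, averaged over $j\ge1$, is at least

$$\gamma\Big(1-\frac1K-\frac\gamma2\sqrt{T/K}\Big).\tag{10}$$

This is at least $\gamma/4$ if $K\ge2$ and $\gamma\le\frac12\sqrt{K/T}$.

For the first bound, take $K=d$, base reward $0$ and $\gamma=\frac12\min\{1,\sqrt{d/T}\}$. Give the first $d$ arms the standard basis as features, and the others zero features. These instances are exactly linear.

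For the second bound, take $K=N$, zero features, base reward $-\epsilon$ and $\gamma=\min\{2\epsilon,\frac12\sqrt{N/T}\}$. $\square$

Lemma 8 shows that the agent either pays for many ballast pulls or misses the best group.

**Lemma 8.** *Consider the instances of Section 5.2 with $n\ge2\Delta^2T$. Give instance $0$ prior mass $\frac12$ and each other instance mass $\frac1{2n}$. Every policy has Bayesian regret at least*

$$\min\{\Delta T/8,\ 1/(32\eta^2)\}.$$

*If $\eta^2\le1/(2T)$, every policy also has Bayesian simple regret at least $\Delta/8$.*

*Proof.* Let $T_j$ count the pulls in group $j$, and let $T_{\rm b}$ count all ballast pulls. If $\eta^2\mathbb E_0T_{\rm b}>\frac12$, then by Lemma 6(b) instance $0$ contributes at least $\mathbb E_0T_{\rm b}/16>1/(32\eta^2)$ to the Bayesian regret.

Otherwise, Lemma 6(c) gives

$$\frac1n\sum_{j=1}^n\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac1{2n}\sum_{j=1}^n\big(\Delta^2\mathbb E_0T_j+\eta^2\mathbb E_0T_{\rm b}\big)\le\frac{\Delta^2T}{2n}+\frac14\le\frac12.$$

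By (9), the average probability that $\hat\imath$ lies in group $j$ in instance $j$ is at most $\frac14+\frac12$. By Lemma 6(b), its expected gap under the prior is at least $\Delta/8$. When $\eta^2\le1/(2T)$, only this second case can occur. $\square$

*Proof of the lower bounds in Theorems 1–4.* If $\epsilon=0$, Lemma 7 suffices. Otherwise, for a target $0<\Lambda\le\min\{W,A\}$, set

$$\Delta=\frac{\Lambda}{64C_0\sqrt L\,T},\qquad\text{so that}\qquad\tau=\frac\Lambda{64\sqrt d\,T}=\frac{\epsilon_0}4\cdot\frac\Lambda A.$$

For each target below, we show that the regret, or $T$ times the simple regret, is at least $\Delta T/12$. This quantity is of order $\Lambda/\sqrt L$.

If $\Delta^2T<2$, Lemma 7 already gives $\sqrt T/8\ge\Delta T/12$. Otherwise let $n=\lceil2\Delta^2T\rceil$ and $M=\lfloor N/(2n)\rfloor-1$. Then

$$4\le n\le3\Delta^2T\le\frac{\Lambda^2}{1000\,T}\le\frac N{1000},\qquad M\ge\frac N{4n}\ge\frac{250NT}{\Lambda^2}\ge250.$$

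Thus (5) holds, and

$$\frac{9\tau^2}M\le\frac{\Lambda^4}{2NdT^3}=\frac{\Lambda^4}{2P^5}.\tag{11}$$

By Lemma 8, it suffices to find a counterweight with $\eta^2\le1/(2\Lambda)$ for regret, or with $\eta^2\le1/(2T)$ for simple regret.

- **Absolute loss.** Take $\Lambda=\min\{W,A\}$. Lemma 5(i) meets both requirements.
- **Any loss, regret.** Take $\Lambda=\min\{W,A,P\}$. Lemma 5(ii) and (11) give $\eta^2\le1/(2\Lambda)$.
- **Power loss, regret.** Take $\Lambda=\min\{W,A,(P^5A^q)^{1/(5+q)}\}$. Here $\kappa=(A/\Lambda)^q$, so Lemma 5(iii) and (11) give $\eta^2\le\Lambda^{4+q}/(2P^5A^q)\le1/(2\Lambda)$.
- **Any loss, simple regret.** Take $\Lambda=\min\{T,A,(Nd)^{1/4}\sqrt T\}$, which is at most $W$ because $d\le N$. Lemma 5(ii) and (11) give $\eta^2\le1/(2T)$.

This proves Theorems 3 and 4. Theorems 1 and 2 follow by combining these bounds with Lemma 7, because

$$U\le\min\{W,\sqrt{dT}\}+\min\{W,A\},$$

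$$V\le\min\{W,\sqrt{dT}\}+\min\{W,\epsilon T\}+\min\{W,A,P\}.\qquad\square$$

## 6 Examples

We evaluate the bounds in two regimes, with $d\to\infty$. In both, $L$ is bounded.

### 6.1 Only the Square Is Always Best

Let $N=d^4$, $T=d^5$ and $\epsilon=1/d$, which is the case $\alpha=0$ of (1). Then $W=A=d^{4.5}$ and $P=\epsilon T=d^4$. Theorems 1–3 and the MOSS bound give the following.

| Loss defining the fit | Minimax regret |
|---|---|
| absolute | $\Theta(d^{4.5})$ |
| power $p>1$, with $q=\lvert p-2\rvert$ | $\Omega(d^{\,4+q/(10+2q)})$ |
| squared | $\Theta(d^4)$ |
| any convex loss | $\Omega(d^4)$ |

Every power $p\ne2$ is thus polynomially worse than the square.

Reaching $d^4$ also requires pulling arms that are known to be bad. Use the construction with $\Lambda=W$ and the counterweight of Lemma 5(ii). A policy that never pulls ballast arms falls into the second case in the proof of Lemma 8, so its Bayesian regret is $\Omega(d^{4.5})$. Thompson sampling with the correct prior is such a policy, since ballast arms are never optimal. Lattimore and Szepesvári (2017) identified the same weakness in exactly linear bandits.

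### 6.2 Only the Absolute Loss Is Always Worst

Fix $p>1$, and let $N=T=d^{\lceil8\bar p+1\rceil}$ and $\epsilon=d^{-1/2}$. Then $U=T$, so Theorem 1 gives $R_1=\Theta(T)$. Theorem 3 gives $R_p\le C_pTd^{-3/4}+2\epsilon T$. The zero-feature instances in (10), with $\gamma=2\epsilon$, give $R_p\ge2\epsilon T(1-1/N-\epsilon)$. Therefore

$$R_1=\Theta(T),\qquad R_p=(2+o(1))\,T/\sqrt d.$$

Every power above 1 removes the whole factor $\sqrt d$ in such a regime. The example also shows that the coefficient 2 of $\epsilon T$ in Theorems 2 and 3 cannot be lowered.

## 7 Conclusion

The rate stated by Ou et al. is optimal, up to logarithmic factors, for their definition of the bias. Measuring the bias from the least-squares fit instead allows regret $O((Nd)^{1/5}T^{3/5}+\epsilon T)$, and no convex loss improves on the resulting minimax rate by more than logarithmic factors. These results concern worst-case features. The exact rate for powers other than 1 and 2, and the optimal regret for a given feature matrix, remain open.

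## References

Audibert, J.-Y., and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Chen, X., and Dereziński, M. 2021. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*.

Cormode, G.; Dickens, C.; and Woodruff, D. P. 2018. Leveraging well-conditioned bases: Streaming and distributed summaries in Minkowski $p$-norms. In *ICML*.

DeVore, R. A. 2007. Deterministic constructions of compressed sensing matrices. *Journal of Complexity* 23:918–925.

Du, S. S.; Kakade, S. M.; Wang, R.; and Yang, L. F. 2020. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*.

Foster, D. J.; Gentile, C.; Mohri, M.; and Zimmert, J. 2020. Adapting to misspecification in contextual bandits. In *NeurIPS*.

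Ghosh, A.; Chowdhury, S. R.; and Gopalan, A. 2017. Misspecified linear bandits. In *AAAI*.

Lattimore, T., and Szepesvári, C. 2017. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*.

Lattimore, T., and Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*.

Maran, D., and Szepesvári, C. 2025. Beyond least squares: Uniform approximation and the hidden cost of misspecification. In *NeurIPS*.

Maran, D., and Szepesvári, C. 2026. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Musco, C.; Musco, C.; Woodruff, D. P.; and Yasuda, T. 2022. Active linear regression for $\ell_p$ norms and beyond. In *FOCS*.

Ou, M.; Li, N.; Yang, C.; Zhu, S.; and Jin, R. 2019. Semi-parametric sampling for stochastic bandits with many arms. In *AAAI*.

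Réda, C.; Tirinzoni, A.; and Degenne, R. 2021. Dealing with misspecification in fixed-confidence linear top-$m$ identification. In *NeurIPS*.

Shalev-Shwartz, S., and Ben-David, S. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.
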